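\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{FAR-FIELD AFTER-IMAGES IN SUBCRITICAL DIFFERENCE-OF-GAUSSIANS NEURAL FIELDS:\\ CLASSIFICATION AND ABSENCE OF FUNNELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which patterns can a visual stimulus induce in the region that it does not cover? We answer this question, in the far field, for the nonlinear Amari equation with an isotropic difference-of-Gaussians kernel. The response function is monotone and Lipschitz, it is $C^2$ with positive slope near the background activity, and its largest slope times the coupling is below the Turing threshold. The stimulus is any bounded pattern, static or time-periodic, confined to a disc around the fovea, on a uniform background that may flicker. We prove a unique continuation principle at infinity. It implies that the after-image of every non-zero pattern has a non-zero leading term, and we determine, up to amplitude, all the leading terms that occur. For all but countably many values of the effective gain, they are tunnels, spirals and checkerboards, moving only by dilation. For no value is one of them a funnel. Thus the model cannot produce, in the far field, the rotating fan that Billock and Tsou (PNAS, 2007) observed around concentric rings. For their converse experiment, we give explicit conditions under which every sufficiently fine fan induces rings.
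\end{abstract}

\section{Introduction}\label{sec:intro}

Geometric visual hallucinations come in a few recurring shapes, such as tunnels, funnels, spirals and checkerboards \cite{Kluver}. Ermentrout and Cowan \cite{EC}, and later Bressloff et al.\ \cite{BCGTW}, derived these shapes from neural field models of the primary visual cortex (V1), as the patterns that bifurcate from rest at a Turing instability. Their theory lists what an unstimulated cortex can produce when its rest state loses stability. We look for the corresponding list when the rest state is stable and the hallucination is induced by a stimulus.

The experiments of Billock and Tsou \cite{BT} motivate the question. A small fan (a funnel) shown at the fovea induces concentric rings (a tunnel) in a blank flickering surround. Conversely, small concentric rings induce a rotating fan. Tamekue, Prandi and Chitour \cite{TPC22} proposed to describe such effects by the input-output map of the Amari equation \cite{Amari}
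\begin{equation}\label{eq:nf}
\partial_t a=-a+\mu\,\omega*f(a)+I .
\end{equation}
Here $a(x,t)$ is the activity at $x\in\R^2$, $\omega$ is an isotropic Mexican hat kernel, $f$ is the response function and $I$ is the stimulus. Working with $\mu<\mu_0:=\|\omega\|_1^{-1}$, they reproduced the first experiment numerically. They inferred that the anisotropy of cortical connections is not needed to account for the observations of \cite{BT}.

The zero set of the output has since been described analytically for linear $f$. Residue calculus was used for particular stimuli in \cite{TPC23,TPCmackay}, and a localized fan was shown not to induce rings in \cite{TPC23,TPC24}. Bolelli and Prandi \cite{BP} introduced time-periodic inputs, and extended the residue expansion to them for linear $f$ and stimuli depending on one space variable. For nonlinear $f$, the first experiment is studied by numerical analysis in \cite{TPC24}. Nicks et al.\ \cite{Nicks} obtain orthogonal responses, by amplitude equations and simulations, in a different model with adaptation and multiplicative input. To our knowledge, the set of after-images that \eqref{eq:nf} can produce has not been determined.

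We determine this set asymptotically, far from the stimulus. We take a difference-of-Gaussians kernel and any coupling $\mu<\mu_c:=1/\max\widehat\omega$. The response is non-decreasing and $1$-Lipschitz, and it is $C^2$ with positive slope near the background activity. The stimulus is an arbitrary bounded pattern in a disc around the fovea, static or time-periodic, on a uniform background. It need not be small, smooth or symmetric. Our results are the following.
\begin{itemize}
\item The after-image of every non-zero pattern has a non-zero leading term, which is a damped trigonometric polynomial from an explicit family. Every member of the family occurs at small amplitude (Theorem~\ref{thm:main}).
\item The after-image changes sign infinitely often along almost every ray, at almost every time. It is therefore never a funnel, whether static or rotating (Theorem~\ref{thm:main}). Corollary~\ref{cor:window} gives a version on bounded annuli.
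\item Outside a countable set of values of the effective gain, the leading term is a tunnel, a spiral or a checkerboard, and it can only move by dilation (Theorem~\ref{thm:forms}).
\item All sufficiently fine fans induce a tunnel if the surround flickers, or if the surround is unstimulated and the angular mean of $f$ applied to the fan is non-zero (Theorem~\ref{thm:BT}).
\end{itemize}
Perfectly circular rings cannot induce a fan, by symmetry. The second statement shows that no way of breaking this symmetry inside the disc, and no periodic flicker of the background, removes the obstruction.

The main difficulty is to show that a leading term exists. The coefficients of the residue expansion depend on the unknown nonlinear solution, and any one of them may vanish. We prove that they cannot all vanish: an after-image that decays faster than every exponential comes from the zero pattern (Proposition~\ref{prop:uc}). The general scheme of expanding, improving the decay and concluding by unique continuation is known. See \cite{MP} for such expansions in equations of mixed type, and \cite{ACDFGW,RW} for the fractional Laplacian. Estimating a resolvent on lines that pass between its poles is also a classical idea \cite{AN}. Here, however, the interaction has infinite range, the pattern is arbitrary, and under flicker the decay rates are very densely spaced. We use an $L^1$ estimate on the symbol, which depends only logarithmically on their spacing. We then compare the resulting bound with the Gaussian growth of $\widehat\omega$ along the imaginary axis.

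\section{Retino-cortical map}

Away from the centre of gaze, the projection of the visual field onto V1 is well described by a complex logarithm \cite{Schwartz}. As in \cite{EC,TPC22}, we use it everywhere: up to a constant magnification, the retinal point $re^{i\varphi}$ corresponds to $x=(x_1,x_2)=(\log r,\varphi)$. Circles become the lines $x_1=\mathrm{const}$, rays become the lines $x_2=\mathrm{const}$, and logarithmic spirals become oblique lines. Dilations become translations in $x_1$. Following the same works, we read a cortical pattern as a binary image through its sign. A funnel is thus a pattern whose sign does not depend on $x_1$.

Every retinal image is periodic in $x_2$. We fix $\lambda>0$ and $\Omega\ge0$, and call a function of $(x,t)$ \emph{periodic} if it has period $2\pi/\lambda$ in $x_2$ and period $2\pi/\Omega$ in $t$. The value $\Omega=0$ stands for the static case, in which nothing depends on $t$. A \emph{localized stimulus} is an input
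\begin{equation}\label{eq:stim}
I(x,t)=h(t)+J(x,t),\qquad J(x,t)=0\quad\text{for }x_1>0,
\end{equation}
where the background $h$ and the pattern $J$ are bounded, measurable and periodic. We write $J\ne0$ if $J$ is not zero almost everywhere, and we let $\chi$ be the indicator function of $\{x_1\le0\}$. Patterns confined to the periphery reduce to \eqref{eq:stim} by the reflection $x_1\mapsto-x_1$.

\section{Neural fields for cortical activity in V1}\label{sec:model}

The assumptions of this section hold throughout the paper. We use the Fourier transform $\widehat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. The kernel is a difference of Gaussians whose Fourier transform is largest at a non-zero wavenumber. In a suitable unit of length, this means that
\[
\widehat\omega(\xi)=W(|\xi|^2),\qquad W(s)=e^{-\tau s}-\kappa e^{-s},\qquad 0<\tau<1,\quad \kappa>\tau .
\]
On the whole real line, $W$ attains its maximum at $s_c=\log(\kappa/\tau)/(1-\tau)>0$. We assume that $f$ is non-decreasing and $1$-Lipschitz, that $f(0)=0$, and that
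\[
0<\mu<\mu_c=1/W(s_c).
\]
When $f'(0)=1$, the number $\mu_c$ is the Turing threshold. In all cases $\mu_0\le\mu_c$.

Since $\mu W(0)<1$, the scalar equation $\dot a_*=-a_*+\mu W(0)f(a_*)+h$ has a unique periodic solution $a_*$. It is the response to the background alone, and $a_*=0$ if $h=0$. We assume that
\begin{equation}\label{eq:H}
f\text{ is of class }C^2,\text{ with }f'>0,\text{ on a neighbourhood of the range of }a_* .
\end{equation}
This holds for all logistic sigmoids. When $h=0$, it also holds for clipped linear responses that are linear near the origin.

Let $\gamma(t)=f'(a_*(t))$, and let $\bar\gamma\in(0,1]$ be its mean value. We define the \emph{effective gain} $\nu$ and a new time $\sigma$ by
\[
\nu=\mu\bar\gamma\in(0,\mu_c),\qquad \sigma(t)=\frac1{\bar\gamma}\int_0^t\gamma(t')\,dt' .
\]
The map $\sigma$ is a $C^1$ diffeomorphism of $\R$, and $\sigma(t)-t$ is periodic. If $h=0$, then $\nu=\mu f'(0)$ and $\sigma(t)=t$.

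A \emph{mode} is a triple $\zeta=(z,k,\ell)\in\C\times\lambda\Z\times\Omega\Z$ such that
\begin{equation}\label{eq:disp}
\nu W(z^2+k^2)=1+i\ell,\qquad \Im z>0 .
\end{equation}
Its \emph{level} is $\Im z$, the decay rate of $e_\zeta(x,\sigma)=e^{i(zx_1+kx_2+\ell\sigma)}$. A \emph{profile of level $\theta$} is a non-zero real-valued function of the form
\begin{equation}\label{eq:profile}
P(x,\sigma)=\sum_{\zeta:\ \Im z=\theta}p_\zeta\, e^{i(x_1\Re z+kx_2+\ell\sigma)},\qquad p_\zeta\in\C .
\end{equation}
The sum is finite by Lemma~\ref{lem:roots} below. A profile that does not depend on $x_2$ is called a \emph{tunnel}.

For $\theta\ge0$ we set $\|u\|_\theta=\sup e^{\theta x_1^+}|u|$, where $x_1^+=\max(x_1,0)$. We let $X_\theta$ be the Banach space of measurable periodic functions for which this norm is finite. The letters $c$ and $C$ denote positive constants that may change from line to line.

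\section{Theoretical results}

\subsection{The input-output map}

We first check that the output is well defined for all $\mu<\mu_c$. For $\mu<\mu_0$, this is shown in \cite{TPC22,BP}. The estimate below is a spatially weighted form of the contractivity of networks with symmetric weights, which is known in finite dimension \cite{CGDRB}. Differential equations are understood in integral form, with solutions bounded on bounded time intervals.

\begin{prop}\label{prop:io}
There are $\eta,c,C>0$ with the following property. Let $\Gamma(x,t)\in[0,1]$ be measurable, and let $v$ solve $\partial_tv=-v+\mu\,\omega*(\Gamma v)+E$. Then, for $\theta\in\{0,\eta\}$ and $t\ge0$,
\begin{equation}\label{eq:io}
|v(x,t)|\le Ce^{-ct}\|v(\cdot,0)\|_\infty+Ce^{-\theta x_1^+}\|E\|_\theta .
\end{equation}
In particular, $\|v\|_\theta\le C\|E\|_\theta$ if $v$ is periodic. Moreover, for every bounded periodic $I$, equation \eqref{eq:nf} has a unique periodic solution $\Psi(I)$, which attracts all solutions exponentially.
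\end{prop}

\begin{proof}
In this proof, $\|\cdot\|$ is the norm of $L^2(\R^2)$. The operator $T=\mu\,\omega*{}$ is bounded and self-adjoint, and $T\le\mu/\mu_c<1$. Fix $y\in\R^2$ and let $\rho(x)=e^{-2\eta|x-y|}$. By Young's inequality,
\[
\|\rho T\rho^{-1}-T\|\le\epsilon:=\mu\int|\omega(x)|\,(e^{2\eta|x|}-1)\,dx,
\]
and $\epsilon\to0$ as $\eta\to0$. Let $u$ solve $\partial_tu=-u+\Gamma v$ with $u(\cdot,0)=0$. Then $v=Tu+v_1$, where $v_1=e^{-t}v(\cdot,0)+\int_0^te^{t'-t}E(\cdot,t')\,dt'$. We have
\[
\|\rho v_1\|\le Ce^{-t}\|v(\cdot,0)\|_\infty+Ce^{-\theta y_1^+}\|E\|_\theta .
\]
Put $U=\rho u$ and $G=\rho\Gamma v$, so that $\dot U=G-U$. Since $\Gamma^2\le\Gamma$,
\[
\|G\|^2\le\langle G,\rho v\rangle\le\langle G,TU\rangle+\epsilon\|G\|\|U\|+\|G\|\|\rho v_1\| .
\]
The quantity $V=\frac12\langle U,(2-T)U\rangle$ is comparable to $\|U\|^2$, and
\[
\dot V=\langle G-U,(2-T)U\rangle\le-\|G-U\|^2-(1-\mu/\mu_c)\|U\|^2+\epsilon\|G\|\|U\|+\|G\|\|\rho v_1\| .
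\]
For small $\eta$, this gives $\dot V\le-2cV+C\|\rho v_1\|^2$ with $0<c<1$. Since $V(0)=0$ and $|Tu(y,t)|\le C\|U\|$, Gronwall's lemma yields \eqref{eq:io} at the point $y$.

The difference of two solutions of \eqref{eq:nf} satisfies the equation for $v$ with $E=0$, where $\Gamma$ is a difference quotient of $f$. Hence a high iterate of the period map is a contraction in the supremum norm, which proves the last assertion. In the static case, any period can be used, and uniqueness shows that the solution is stationary.
\end{proof}

By uniqueness, $\Psi(h)=a_*$. The \emph{after-image} of the stimulus \eqref{eq:stim} is the deviation from this uniform response in the region not covered by the pattern:
\[
A=\Psi(I)-a_*\qquad\text{on }\{x_1>0\}.
\]

We now remove the time dependence of the background from the linear part of the equation. Let $j$ be the periodic solution of $\partial_tj=-j+J$, which vanishes for $x_1>0$. Set
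\[
v=\Psi(I)-a_*-j,\qquad F=f(a_*+j+v)-f(a_*),\qquad F_0=f(a_*+j)-f(a_*).
\]
Then $v=A$ for $x_1>0$, and $\partial_tv=-v+\mu\,\omega*F$. Moreover, $F=F_0+\Gamma v$ with $0\le\Gamma\le1$, and $|F_0|\le\|J\|_\infty\chi$. Proposition~\ref{prop:io} gives
\begin{equation}\label{eq:vbound}
\|v\|_\theta\le C\|\omega*F_0\|_\theta\le C\|J\|_\infty,\qquad\theta\in\{0,\eta\}.
\end{equation}
Define periodic functions $b$ and $g$ by
\begin{equation}\label{eq:change}
b(x,\sigma(t))=e^{t-\sigma(t)}v(x,t),\qquad (b+g)(x,\sigma(t))=e^{t-\sigma(t)}\frac{F(x,t)}{\gamma(t)} .
\end{equation}
Since $\partial_t(e^tv)=\mu e^t\,\omega*F$ and $\dot\sigma=\gamma/\bar\gamma$, they satisfy
\begin{equation}\label{eq:pair}
\partial_\sigma b+b=\nu\,\omega*(b+g).
\end{equation}
By \eqref{eq:H} and the Lipschitz bound on $f$, we have $|F-\gamma v|\le Cv^2$ for $x_1>0$. Therefore
\begin{equation}\label{eq:adm}
\|b\|_\eta+\|g\|_\infty\le R,\qquad |g|\le R\,b^2\quad\text{for }x_1>0,
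\end{equation}
where $R$ does not depend on $\lambda$, and depends on $J$ only through a bound on $\|J\|_\infty$.

We call \emph{admissible} any pair $(b,g)$ of real periodic functions that satisfies \eqref{eq:pair} and \eqref{eq:adm} for some $R$. For such a pair,
\begin{equation}\label{eq:double}
\|g\|_{2\theta}\le R\,(1+\|b\|_\theta^2),\qquad\theta\ge0 .
\end{equation}
If $J\ne0$, the pair \eqref{eq:change} is non-zero. Indeed, if $v=F=0$, then \eqref{eq:H} and the monotonicity of $f$ force $j=0$, and so $J=0$.

\subsection{Expansion in modes}

For $\ell\in\R$, let
\[
S_\ell=\{s\in\C:\ \nu W(s)=1+i\ell\},\qquad Q_\ell(s)=\frac{\nu W(s)}{1+i\ell-\nu W(s)} .
\]

\begin{lemma}\label{lem:roots}
The following hold, with constants in (a) and (b) independent of $\ell$.
\begin{enumerate}
\item[(a)] The set $S_\ell$ is non-empty. Its elements are non-real simple roots, at mutual distances at least $c$, and they satisfy $\big|\Re s+\log|1+i\ell|\big|\le C$.
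\item[(b)] $|Q_\ell(s)|\le C+C/\operatorname{dist}(s,S_\ell)$ for all $s\notin S_\ell$.
\item[(c)] Every mode satisfies $\Re z\ne0$ and, with $C$ independent of $\lambda$,
\begin{equation}\label{eq:level}
(\Im z)^2\ge(\Re z)^2+k^2+\log|1+i\ell|-C .
\end{equation}
The number of modes of level at most $\Theta$ is $O(e^{2\Theta^2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M>1/\mu_c$. On the set $\{|W|\ge M\}$, the real part of $s$ is bounded above, and we claim that
\begin{equation}\label{eq:comp}
|W(s)|\asymp|W'(s)|\asymp e^{-\Re s}.
\end{equation}
This is clear when $\Re s$ is very negative. In the remaining vertical strip, only the lower bound on $|W'|$ needs a proof. We have $W'(s)=e^{-\tau s}(\kappa e^{-(1-\tau)s}-\tau)$. If $W'(s_n)\to0$ in the strip, then $\kappa e^{-(1-\tau)s_n}\to\tau$. Hence $\Re s_n\to s_c$ and $|W(s_n)|\to(1-\tau)e^{-\tau s_c}=1/\mu_c<M$. The claim follows.

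Put $\phi=\nu W/(1+i\ell)$, and choose $c_0>0$ such that $(1-c_0)/\nu>1/\mu_c$. Let $s$ be a point where $|\phi(s)-1|\le c_0$. By \eqref{eq:comp}, we have $e^{-\Re s}\asymp|1+i\ell|$ and $|\phi'(s)|\ge c$. Also, $|\phi''|\le C$ on the unit disc centred at $s$. By the inverse function theorem, $\phi$ is injective on a disc of fixed radius around $s$. If $|\phi(s)-1|$ is below a fixed constant, then $\phi$ takes the value $1$ within distance $C|\phi(s)-1|$ of $s$. Since $Q_\ell=-1+1/(1-\phi)$, this proves (b), as well as the simplicity, separation and location of the roots.

No root is real, since $\nu W$ is real and smaller than $1$ on $\R$. The entire function $1-\phi$ has exponential type, is not constant, and tends to $1$ as $s\to+\infty$. It is therefore not the exponential of an affine function, so it has a zero by Hadamard's theorem. This completes (a).

For a mode, $s=z^2+k^2$ belongs to $S_\ell$. The identities $\Im s=2\Re z\Im z$ and $(\Im z)^2=(\Re z)^2+k^2-\Re s$ give $\Re z\ne0$ and \eqref{eq:level}. If the level is at most $\Theta$, with $\Theta\ge1$, it follows that $|k|\le C\Theta$, $|\ell|\le Ce^{\Theta^2}$ and $|\Im s|\le C\Theta^2$. By (a), there are $O(\Theta^3e^{\Theta^2})$ such modes.
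\end{proof}

For a periodic function $u$, let $u_{k\ell}(x_1)$ be its Fourier coefficients in $(x_2,\sigma)$, and set
\[
[u](x_1)=\Big(\sum_{k,\ell}|u_{k\ell}(x_1)|^2\Big)^{1/2},\qquad \widehat u(w,k,\ell)=\int_\R e^{-iwx_1}u_{k\ell}(x_1)\,dx_1 .
\]
By Parseval's identity, $[u](x_1)$ is the quadratic mean of $u$ over $(x_2,\sigma)$. If $u\in X_\theta$, then $\widehat u$ is holomorphic in the strip $0<\Im w<\theta$.

For $g\in X_0$, let $Kg$ be the periodic solution $b$ of \eqref{eq:pair}. It exists and is unique by Proposition~\ref{prop:io}, applied to the response $y\mapsto\bar\gamma y$. It satisfies $\|Kg\|_\infty\le C\|g\|_\infty$.

\begin{lemma}\label{lem:exp}
Suppose that $\theta>0$ is not a level, and let $g\in X_\theta$. Then
\begin{equation}\label{eq:exp}
Kg=\sum_{\Im z<\theta}c_\zeta\,\widehat g(\zeta)\,e_\zeta+K_\theta g,\qquad c_\zeta=\frac{-i(1+i\ell)}{2\nu zW'(z^2+k^2)}\neq0,
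\end{equation}
where $|K_\theta g|+|\nabla_xK_\theta g|\le C_\theta\|g\|_\theta\,e^{-\theta x_1}$. If $\theta>0$ is not the level of a mode with $k=0$, then the lemma applies for all large $\lambda$, with $C_\theta$ independent of $\lambda$.
\end{lemma}

\begin{proof}
Taking Fourier coefficients in \eqref{eq:pair} gives $(Kg)_{k\ell}=q^0_{k\ell}*g_{k\ell}$, where
\begin{equation}\label{eq:q}
q^\theta_{k\ell}(x_1)=\frac1{2\pi}\int_{\Im w=\theta}e^{iwx_1}Q_\ell(w^2+k^2)\,dw .
\end{equation}
For $0\le\Im w\le\theta$, the values of $W$, $W'$ and $W''$ at $w^2+k^2$ are bounded by $Ce^{-\tau((\Re w)^2+k^2)}$. In this strip, the denominator of $Q_\ell$ therefore has modulus at least $|1+i\ell|/2$ outside a bounded set of triples $(w,k,\ell)$. The residue theorem gives
\[
q^0_{k\ell}(x_1)=\sum c_\zeta e^{izx_1}+q^\theta_{k\ell}(x_1),
\]
where the sum is over the modes $(z,k,\ell)$ of level less than $\theta$. Convolution with $g_{k\ell}$ produces the finite sum in \eqref{eq:exp}.

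On the line $\Im w=\theta$, the denominator does not vanish, so its modulus is at least $c|1+i\ell|$ for all $w$, $k$ and $\ell$. Integrating by parts twice in \eqref{eq:q}, we get
\[
|q^\theta_{k\ell}(x_1)|+|\partial_{x_1}q^\theta_{k\ell}(x_1)|\le C\,\frac{e^{-\theta x_1}}{1+x_1^2}\,\frac{e^{-\tau k^2}}{1+|\ell|}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{k,\ell}(1+|k|)\frac{e^{-\tau k^2}}{1+|\ell|}\,|g_{k\ell}(y)|\le C[g](y)\le C\|g\|_\theta\,e^{-\theta y}.
\]
Hence the series $K_\theta g=\sum_{k,\ell} e^{i(kx_2+\ell\sigma)}\,q^\theta_{k\ell}*g_{k\ell}$ converges together with its gradient, and it satisfies the stated bound. For large $\lambda$, the bounded set above contains only triples with $k=0$. This gives the last assertion.
\end{proof}

\subsection{Unique continuation}

The next proposition is the central step. It assumes nothing about $g$ on $\{x_1\le0\}$ beyond boundedness and periodicity.

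\begin{prop}\label{prop:uc}
Let $(b,g)$ be an admissible pair. If $b\in X_\theta$ for every $\theta>0$, then $b=g=0$.
\end{prop}

\begin{proof}
\emph{Step 1: lines on which the symbol is controlled.} Let $n$ be a large integer. By Lemma~\ref{lem:roots}(c), we can choose $\theta_n\in[n,n+1]$ at distance at least $e^{-3n^2}$ from every level. We claim that
\begin{equation}\label{eq:L1}
\sup_{k,\ell}\int_{\Im w=\theta_n}|Q_\ell(w^2+k^2)|\,|dw|\le Cn^3 .
\end{equation}
Fix $k$ and $\ell$, and write $w=\xi+i\theta_n$. If $|\xi|\ge2n$, then $\Re(w^2+k^2)\ge\xi^2/2$, and the integrand is at most $Ce^{-\tau\xi^2/2}$.

If $|\xi|\le2n$, then $|\Im(w^2+k^2)|\le4n(n+1)$. By Lemma~\ref{lem:roots}(a), only $O(n^2)$ points of $S_\ell$ lie within distance $1$ of the arc traced by $w^2+k^2$. Each of them is non-real, so it equals $z^2+k^2$ for a mode $(z,k,\ell)$. Since $|w^2-z^2|\ge n|w-z|$, Lemma~\ref{lem:roots}(b) gives
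\[
|Q_\ell(w^2+k^2)|\le C+\frac Cn\sum_z\frac1{|w-z|},
\]
with $O(n^2)$ terms in the sum. By the choice of $\theta_n$, the integral of each term over $|\xi|\le2n$ is at most $C\log(ne^{3n^2})\le Cn^2$. This proves \eqref{eq:L1}.

\emph{Step 2: quantitative decay.} By \eqref{eq:double}, $g$ also belongs to every $X_\theta$. Thus $\widehat b$ and $\widehat g$ are holomorphic in the upper half-plane, where \eqref{eq:pair} reads
\begin{equation}\label{eq:laplace}
(1+i\ell)\,\widehat b=\nu W(w^2+k^2)\,(\widehat b+\widehat g).
\end{equation}
On the line $\Im w=\theta_n$, we therefore have $\widehat b=Q_\ell(w^2+k^2)\,\widehat g$. That is, $b_{k\ell}=q^{\theta_n}_{k\ell}*g_{k\ell}$. By \eqref{eq:L1}, $|q^{\theta_n}_{k\ell}(x_1)|\le Cn^3e^{-\theta_nx_1}$ for all $k$ and $\ell$. Minkowski's inequality gives
\[
B_n:=\sup_{x_1\in\R}e^{\theta_nx_1}[b](x_1)\le Cn^3\int_\R e^{\theta_ny}[g](y)\,dy ,
\]
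and $B_n$ is finite by hypothesis. Since $b\in X_1$, it follows from \eqref{eq:adm} that
\begin{equation}\label{eq:gb}
[g](y)\le Ce^{-y}[b](y),\qquad y>0.
\end{equation}
We split the integral at $y=4\log n$, using the boundedness of $g$ on the left and \eqref{eq:gb} on the right. This yields
\[
B_n\le Cn^3\big(n^{4\theta_n}+n^{-4}B_n\big).
\]
For large $n$, the last term can be absorbed, and we obtain $B_n\le n^{5n}$.

\emph{Step 3: vanishing.} Fix $k$ and $\ell$. For $1\le\Im w\le n-1$, the definition of $B_n$ and \eqref{eq:gb} give $|\widehat b|+|\widehat g|\le C(1+B_n)$. Consequently,
\begin{equation}\label{eq:growth}
|\widehat b(w,k,\ell)|+|\widehat g(w,k,\ell)|\le C\exp\big((\Im w)^{3/2}\big),\qquad\Im w\ge1 .
\end{equation}
Let $H(w)=\widehat b(w,k,\ell)+\widehat g(w,k,\ell)$. For large real $y$, we have $|W(k^2-y^2)|\ge ce^{y^2}$, with $c$ depending on $k$. Hence \eqref{eq:laplace} and \eqref{eq:growth} imply that $H(iy)=O(e^{-y^2/2})$ as $y\to+\infty$.

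For $p>0$, consider $H_p(w)=e^{-ip(w-i)}H(w)$. It is bounded on the ray $i[1,\infty)$. On the line $\Im w=1$, it is bounded by a constant $C_0$ independent of $p$. The ray divides the half-plane $\Im w\ge1$ into two quadrants, and in each of them $H_p$ has order at most $3/2<2$. By the Phragm\'en--Lindel\"of theorem, $H_p$ is bounded in both quadrants. It is then bounded in the half-plane, where the maximum principle gives $|H_p|\le C_0$. In other words,
\[
|H(w)|\le C_0\,e^{-p(\Im w-1)},\qquad\Im w\ge1 .
\]
Letting $p\to\infty$, we find that $H=0$. As $k$ and $\ell$ are arbitrary, $b+g=0$. Then $b$ is a periodic solution of $\partial_\sigma b+b=0$, so $b=0$ and $g=0$.
\end{proof}

\subsection{Classification of after-images}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following hold.
\begin{enumerate}
\item[(i)] For every localized stimulus with $J\ne0$, there are a level $\theta$, a profile $P$ of level $\theta$, and $\delta>0$ such that, for $x_1>0$,
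\begin{equation}\label{eq:main}
A(x,t)=e^{\sigma(t)-t}\,e^{-\theta x_1}\big(P(x,\sigma(t))+r(x,t)\big),\qquad |r|+|\nabla_xr|\le Ce^{-\delta x_1}.
\end{equation}
\item[(ii)] For every such stimulus and almost every $(x_2,t)$, the function $x_1\mapsto A(x_1,x_2,t)$ takes both signs for arbitrarily large $x_1$. In particular, the after-image is not a funnel on any region $\{x_1>L\}$.
\item[(iii)] Conversely, let $P$ be any profile. For all small $\varepsilon>0$, there is a pattern $J$ with $\|J\|_\infty=O(\varepsilon)$ whose after-image has the profile $\varepsilon P$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the statements corresponding to (i) and (ii) for the function $b$ of any non-zero admissible pair. They transfer to $A$ through \eqref{eq:change}.

(i) Let $\theta=\sup\{\theta':b\in X_{\theta'}\}$. Then $\theta\ge\eta$, and $\theta<\infty$ by Proposition~\ref{prop:uc}. Choose $\theta'\in(\theta,2\theta)$ such that $(\theta,\theta']$ contains no level. By \eqref{eq:double}, $g\in X_{\theta'}$, so we can expand $b=Kg$ by Lemma~\ref{lem:exp} with the exponent $\theta'$. The finite sum in \eqref{eq:exp} is non-zero, because $b\notin X_{\theta'}$.

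Let $\theta_1\le\theta$ be the lowest level that carries a non-zero coefficient. The terms of this level add up to $e^{-\theta_1x_1}P$, where $P$ is a non-zero trigonometric polynomial of the form \eqref{eq:profile}. It is real, since the involution $(z,k,\ell)\mapsto(-\bar z,-k,-\ell)$ conjugates each of $c_\zeta$, $\widehat g(\zeta)$ and $e_\zeta$. By almost periodicity, $P$ does not tend to zero as $x_1\to\infty$. Hence $b\notin X_{\theta_2}$ for every $\theta_2>\theta_1$, and so $\theta_1=\theta$. This proves (i), with $\delta=\theta'-\theta$. It also shows that
\begin{equation}\label{eq:lower}
\widehat g(\zeta)=0\quad\text{for every mode of level less than }\theta .
\end{equation}

(ii) Write $P=\sum_qe^{iqx_1}P_q(x_2,\sigma)$. By Lemma~\ref{lem:roots}(c), all the frequencies $q$ are non-zero. Some $P_q$ is a non-zero trigonometric polynomial, so it vanishes only on a null set. For $(x_2,\sigma)$ outside this set, $P(\cdot,x_2,\sigma)$ is a non-zero real trigonometric polynomial with mean zero. Its upper limit at $+\infty$ is then positive and its lower limit is negative. The claim follows from (i).

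(iii) Let $\theta$ be the level of $P$, and choose $\theta'$ as above. We look for $j$ in the form $j(x,t)=e^{\sigma(t)-t}u(x,\sigma(t))$. Then \eqref{eq:change} becomes $g=u+N(u+b)$, where $N$ acts pointwise and is given at time $\sigma(t)$ by
\[
N(y)=\frac{f\big(a_*(t)+e^{\sigma(t)-t}y\big)-f(a_*(t))}{\gamma(t)\,e^{\sigma(t)-t}}-y .
\]
We have $N(0)=0$. By \eqref{eq:H}, for small real $y,y'\in X_\theta$,
\begin{equation}\label{eq:N}
\|N(y)-N(y')\|_{\theta'}\le C(\|y\|_\theta+\|y'\|_\theta)\,\|y-y'\|_\theta .
\end{equation}

For $g\in X_{\theta'}$, let $\mathcal Lg=\sum_{\Im z\le\theta}c_\zeta\widehat g(\zeta)e_\zeta$. The functions $e^{-i(zx_1+kx_2+\ell\sigma)}$ are linearly independent on $\{-1<x_1<0\}$, so their Gram matrix is invertible. Hence $\mathcal L$ maps the span of their conjugates, cut off to this strip, onto the span of the $e_\zeta$ with $\Im z\le\theta$. Also, $\mathcal L$ commutes with complex conjugation. On real-valued functions, it therefore has a linear right inverse $\mathcal R$ whose values are real, bounded, periodic, smooth in $\sigma$ and supported in the strip.

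For small real $y\in X_\theta$, define
\[
u(y)=\mathcal R\big(\varepsilon e^{-\theta x_1}P-\mathcal LN(y)\big),\qquad g(y)=u(y)+N(y),\qquad \Phi(y)=u(y)+Kg(y).
\]
By construction, $\mathcal Lg(y)=\varepsilon e^{-\theta x_1}P$. Lemma~\ref{lem:exp} then gives
\begin{equation}\label{eq:target}
Kg(y)=\varepsilon e^{-\theta x_1}P+K_{\theta'}g(y).
\end{equation}
We use \eqref{eq:target} for $x_1>0$, and the boundedness of $K$ on $X_0$ for $x_1\le0$. This gives
\[
\|\Phi(0)\|_\theta\le C\varepsilon,\qquad \|\Phi(y)-\Phi(y')\|_\theta\le C\|N(y)-N(y')\|_{\theta'} .
\]
By \eqref{eq:N}, for small $\varepsilon$ the map $\Phi$ is a contraction of the ball of radius $2C\varepsilon$ in $X_\theta$. At its fixed point, $b=Kg$ and $g=u+N(u+b)$. The pattern $J=\partial_tj+j$ vanishes for $x_1>0$ and has size $O(\varepsilon)$. Undoing \eqref{eq:change}, we see that $a_*+j+v$ is a periodic solution of \eqref{eq:nf} with input $h+J$. It is thus equal to $\Psi(h+J)$, and its profile is $\varepsilon P$ by \eqref{eq:target}.
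\end{proof}

We next identify the shapes of the profiles.

\begin{theorem}\label{thm:forms}
There is an at most countable set $\mathcal E\subset(0,\mu_c)$, depending only on $\omega$, $\lambda$ and $\Omega$, such that for $\nu\notin\mathcal E$ every profile has the form
\begin{equation}\label{eq:forms}
P(x,\sigma)=\Re\Big[e^{i(qx_1+\ell\sigma)}\big(p_+e^{ikx_2}+p_-e^{-ikx_2}\big)\Big],\qquad q>0 .
\end{equation}
Consequently, under the assumptions of Section~\ref{sec:model} and for $\nu\notin\mathcal E$, the profile of the after-image of every non-zero pattern is
\begin{enumerate}
\item[(a)] a tunnel, if $k=0$;
\item[(b)] a spiral, if $k\ne0$ and $|p_+|\ne|p_-|$;
\item[(c)] a checkerboard, if $k\ne0$ and $|p_+|=|p_-|$.
\end{enumerate}
All three cases occur. In each of them, the profile evolves only by translation in $x_1$, that is, by dilation of the visual field.
\end{theorem}

\begin{proof}
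We let $\nu$ vary. By Lemma~\ref{lem:roots}, each root $s\in S_\ell$ depends analytically on $\nu$ locally, with $ds/d\nu=-W(s)/(\nu W'(s))$. By \eqref{eq:comp}, this derivative is bounded when $\nu$ stays in a compact subset of $(0,\mu_c)$. The roots thus form countably many analytic branches, each defined on all of $(0,\mu_c)$. They never meet the real axis. For each branch and each $k$, the squared level
\[
(\Im z)^2=\tfrac12\big(|s-k^2|+k^2-\Re s\big)
\]
is therefore a real-analytic function of $\nu$. We tell these functions apart by their behaviour as $\nu\to0$.

Put $\Lambda=-\log(\kappa\nu)$. Along a branch, $\Re s\to-\infty$ as $\nu\to0$. For small $\nu$, the equation $\nu W(s)=1+i\ell$ becomes
\[
s-\log\big(1-\kappa^{-1}e^{(1-\tau)s}\big)=-\Lambda-\log(1+i\ell)+i\pi n ,
\]
where $n$ is an odd integer, constant by continuity. The left-hand side is injective on a left half-plane, since its derivative is close to $1$ there. Hence $(n,\ell)$ determines the branch, and $(-n,-\ell)$ corresponds to the conjugate branch. Moreover,
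\[
s=-\Lambda-\log|1+i\ell|+i(\pi n-\arctan\ell)+O(e^{-(1-\tau)\Lambda}),
\]
and therefore
\[
(\Im z)^2=\Lambda+k^2+\log|1+i\ell|+\frac{(\pi n-\arctan\ell)^2}{4\Lambda}+O(\Lambda^{-2}).
\]
Since $|\arctan\ell|<\pi/2$, the coefficient of $1/\Lambda$ determines $(n,\ell)$ up to a common sign. The constant term then determines $|k|$.

Two of these analytic functions are thus identical only if they have the same $|k|$ and come from equal or conjugate branches. Any other two agree on a discrete subset of $(0,\mu_c)$. Let $\mathcal E$ be the union of these subsets. For $\nu\notin\mathcal E$, the modes of a given level are exactly $(z,\pm k,\ell)$ and $(-\bar z,\pm k,-\ell)$, for one mode $(z,k,\ell)$ with $q=\Re z>0$. This gives \eqref{eq:forms}.

By Lemma~\ref{lem:roots}(a), every pair $(k,\ell)$ belongs to some mode. Hence all three cases occur, by Theorem~\ref{thm:main}(iii). Finally, \eqref{eq:forms} depends on $x_1$ and $\sigma$ only through $qx_1+\ell\sigma$.
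\end{proof}

\begin{remark}
The names in Theorem~\ref{thm:forms} describe the zero sets. In cases (a) and (b), the function $Z(x_2)=p_+e^{ikx_2}+p_-e^{-ikx_2}$ never vanishes, and
\[
P=|Z(x_2)|\cos\big(qx_1+\ell\sigma+\arg Z(x_2)\big).
\]
Here $\arg Z$ equals $\pm kx_2$ plus a periodic function. In the visual field, the zeros of $P$ are circles with radii in geometric progression in case (a), and periodically modulated logarithmic spirals in case (b). These zeros are uniformly simple in $x_1$. By \eqref{eq:main} and the implicit function theorem, the zero set of $A$ consists, for large $x_1$, of curves exponentially close to them. In case (c), $P=2|p_+|\cos(qx_1+\ell\sigma+\varphi_1)\cos(kx_2+\varphi_2)$. Then $A$ has the sign of $P$ outside an exponentially thin neighbourhood of a rectangular grid.
\end{remark}

The visual field is bounded, so it is useful to have a form of Theorem~\ref{thm:main}(ii) that is uniform over stimuli. It follows from a compactness property.

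\begin{lemma}\label{lem:compact}
Let $(b_n,g_n)$ be admissible pairs with the same $\nu$, $\Omega$ and $R$. Suppose that their frequencies $\lambda_n$ are all equal or tend to infinity. Along a subsequence, $b_n\to b$ locally uniformly and $g_n\to g$ weakly-$*$ in $L^\infty$, where $(b,g)$ is admissible. If $\lambda_n\to\infty$, the limit does not depend on $x_2$.
\end{lemma}

\begin{proof}
For periodic functions, \eqref{eq:pair} is equivalent to
\[
b(\cdot,\sigma)=\nu\int_0^\infty e^{-t}\,\omega*(b+g)(\cdot,\sigma-t)\,dt .
\]
The $b_n$ are thus uniformly Lipschitz, and convergent subsequences exist. The integral equation and the inequalities \eqref{eq:adm} pass to the limit. If $\lambda_n\to\infty$, every translation in $x_2$ is a limit of periods of $(b_n,g_n)$, so it leaves the limit invariant.
\end{proof}

\begin{corollary}\label{cor:window}
Fix $h$, $\lambda$, $\Omega$ and the parameters of Section~\ref{sec:model}. For every $\delta>0$ and every integer $n_0$, there is $L>0$ with the following property. If $\|J\|_\infty\le1/\delta$ and $\sup|A|\ge\delta$, then $A(\cdot,x_2,t)$ changes sign at least $n_0$ times on $(0,L)$, for all $(x_2,t)$ outside a set of relative measure at most $\delta$ in a period cell.
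\end{corollary}

\begin{proof}
Suppose that for each $n$ some pattern $J_n$ violates the statement with $L=n$. Apply Lemma~\ref{lem:compact} to the associated pairs. Since $\|b_n\|_\eta\le R$ and $\sup|A_n|\ge\delta$, the limit $b$ is non-zero. By the proof of Theorem~\ref{thm:main}(ii), for almost every $(x_2,t)$ the function $b(\cdot,x_2,\sigma(t))$ changes sign at least $n_0$ times on $(0,\infty)$. For each such $(x_2,t)$, the same is true of $A_n(\cdot,x_2,t)$ on $(0,n)$ when $n$ is large. By dominated convergence, the measure of the exceptional set tends to zero, a contradiction.
\end{proof}

\begin{remark}\label{rem:aniso}
Theorem~\ref{thm:main}(ii) can fail without isotropy. Take $\kappa=1$ and $f(y)=y$, and replace $\widehat\omega$ by $e^{-\xi_1^2}W(\xi_2^2)$. The threshold $\mu_c$ and the proof of Proposition~\ref{prop:io} are unchanged. Consider the perturbed localized tunnel $I=(\cos\lambda x_1+\varepsilon\cos\lambda x_2)\chi$. Since $W(0)=0$, convolution with $\omega$ annihilates functions of $x_1$ alone. If $G$ is the Gaussian with $\widehat G(\xi_1)=e^{-\xi_1^2}$, it follows that
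\[
\Psi(I)=\cos(\lambda x_1)\chi+\varepsilon\,u(x_1)\cos(\lambda x_2),\qquad u=\sum_{n\ge0}\big(\mu W(\lambda^2)\big)^n\,G^{*n}*\chi .
\]
As $0<\mu W(\lambda^2)<1$, the series converges and $u>0$. The after-image is thus an exact funnel for every $\varepsilon\ne0$.
\end{remark}

\section{The experiments of Billock and Tsou}

By Theorem~\ref{thm:main}(ii), equation \eqref{eq:nf} does not reproduce in the far field the experiment in which localized rings induce a fan. This is consistent with the simulation of the MacKay effect in \cite[Fig.~4]{TPC22}, where the stimulus extends over all eccentricities and is not of the form \eqref{eq:stim}.

We turn to the other experiment, in which a fan of contrast $\varepsilon$ is surrounded by a uniform field:
\[
I_\lambda(x,t)=\varepsilon\cos(\lambda x_2)\,\chi+h(t)\,(1-\chi).
\]
Let $A_\lambda$ be its after-image, and set
\[
f_\varepsilon(y)=\frac1{2\pi}\int_0^{2\pi}f(y+\varepsilon\cos\varphi)\,d\varphi .
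\]
Unique continuation lets us treat each given contrast, coupling and flicker frequency, with no genericity assumption.

\begin{theorem}\label{thm:BT}
Fix $\varepsilon>0$ and $h$, under the assumptions of Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] Suppose either that $h=0$ and $f_\varepsilon(0)\ne0$, or that $h$ is not almost everywhere constant. Then there are $\lambda_0,c>0$ such that, for all $\lambda\ge\lambda_0$, the profile of $A_\lambda$ is a tunnel and $\sup|A_\lambda|\ge c$.
\item[(ii)] If $h=0$ and $f_\varepsilon(0)=0$, then $\sup|A_\lambda|=O(e^{-\tau\lambda^2})$ as $\lambda\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\lambda_n\to\infty$, and let $(b,g)$ be a limit of the associated pairs, as in Lemma~\ref{lem:compact}. We first show that this limit is non-zero. Otherwise, in the notation of \eqref{eq:change}, $v_n\to0$ locally uniformly and $F_n\to0$ weakly-$*$. Let $\tilde h$ be the periodic solution of $\partial_t\tilde h=-\tilde h+h$, and put $y=a_*-\tilde h$. For $x_1\le0$,
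\[
F_n=f\big(y+\varepsilon\cos(\lambda_nx_2)+v_n\big)-f(a_*).
\]
Passing to the limit gives $f_\varepsilon(y(t))=f(a_*(t))$ for all $t$. If $h=0$, this says that $f_\varepsilon(0)=0$. In general, it shows that $y$ is a periodic solution of the scalar autonomous equation $\dot y=-y+\mu W(0)f_\varepsilon(y)$, so $y$ is constant. Then $f(a_*)$ is constant. By \eqref{eq:H}, so is $a_*$, and hence so is $h$. In both cases we contradict the hypothesis.

By Proposition~\ref{prop:uc}, no such limit $b$ vanishes identically on $\{x_1>0\}$. Hence $\liminf_{\lambda\to\infty}\sup|A_\lambda|>0$.

Suppose now that the profile of $A_{\lambda_n}$ is not a tunnel, for some sequence $\lambda_n\to\infty$. It then contains a mode with $|k|\ge\lambda_n$, so its level tends to infinity by \eqref{eq:level}. Fix $\Theta>0$ such that none of $\Theta,\Theta/2,\Theta/4,\dots$ is the level of a mode with $k=0$. This excludes only countably many values of $\Theta$. Let $\theta$ be one of these numbers. For large $n$, the finite sum in \eqref{eq:exp} vanishes by \eqref{eq:lower}. Lemma~\ref{lem:exp} and \eqref{eq:double} then give
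\[
\|b_n\|_\theta\le R+C_\theta\|g_n\|_\theta\le C\big(1+\|b_n\|_{\theta/2}^2\big),
\]
with $C$ independent of $n$. Starting from $\theta/2\le\eta$, we find in finitely many steps that $\|b_n\|_\Theta$ is bounded for large $n$. Thus the limit $b$ belongs to $X_\Theta$ for arbitrarily large $\Theta$. By Proposition~\ref{prop:uc}, the limit pair is zero, a contradiction.

(ii) Here $F_0=f(\varepsilon\cos\lambda x_2)\chi$ has mean zero in $x_2$. Each of the two Gaussians in $\omega$ is a product of one-dimensional Gaussians, so $\|\omega*F_0\|_\infty\le C\sum_{n\ge1}e^{-\tau n^2\lambda^2}$. The claim follows from \eqref{eq:vbound}.
\end{proof}

\begin{remark}
For the shifted logistic response used in \cite{TPC22}, the function $f(y)+f(-y)$ is strictly increasing on $[0,\infty)$. Hence $f_\varepsilon(0)>0$, and part (i) applies at every contrast.

The question of explaining the numerical phase diagram of the clipped responses $f(y)=\max(-m,\min(1,\alpha y))$ at contrast $\varepsilon=1$ is raised in \cite[Fig.~8 and Section~6]{TPC23}. For $m>0$, $h=0$ and $\alpha\mu<\mu_c$, Theorem~\ref{thm:BT} applies to $f/\alpha$ with the coupling $\alpha\mu$. For $y\ge0$, we have $f(y)+f(-y)=\min(1,\alpha y)-\min(m,\alpha y)$. Therefore
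\[
f_1(0)\ne0\quad\Longleftrightarrow\quad m\ne1\ \text{ and }\ \alpha>\min(1,m).
\]
Up to its boundary, this is the region where the illusion is reported numerically, as summarized in \cite[Section~2.1]{TPC24}. Those simulations use one fixed $\lambda$, whereas Theorem~\ref{thm:BT} concerns all sufficiently large $\lambda$.
\end{remark}

\section{Conclusions}

For the Amari equation with an isotropic difference-of-Gaussians kernel and $\mu<\mu_c$, under the assumptions of Section~\ref{sec:model} on the response, we have determined up to amplitude the far-field after-images of all localized stimuli. Outside a countable set of effective gains, they are tunnels, spirals and checkerboards. Three of the classical hallucinatory forms thus arise without a bifurcation, while the funnel does not arise at any subcritical gain.

This separates the two experiments of Billock and Tsou. For fine fans inducing rings, Theorem~\ref{thm:BT} supports the conclusion of \cite{TPC22} that isotropic connections suffice. For rings inducing a fan, the model fails in the far field, whatever perturbation of the pattern and whatever periodic flicker of the background are used. Remark~\ref{rem:aniso} shows that anisotropy is one way to obtain a funnel. Other changes to the model, such as those of \cite{Nicks}, are not covered by our results.

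The description is asymptotic, and it concerns the sign of a signal that decays like a power of the eccentricity. It does not exclude a fan-like appearance on a bounded annulus next to the stimulus. The constants $L$ in Corollary~\ref{cor:window} and $\lambda_0$ in Theorem~\ref{thm:BT} come from compactness and are not explicit. Estimating them would allow a quantitative comparison with psychophysical data.

\end{document}
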